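\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Ch}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[1]{\langle #1\rangle}

\title[Total Positivity and the Horizontal Flow]{Total Positivity and Global Convergence of the Horizontal Flow for Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Modin proposed to compute the eigenvalues of a positive definite matrix by a Fisher--Rao gradient flow on diagonal matrices, which fits the characteristic polynomial by least squares.
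The functional is not convex, and the flow has false equilibria.
We ask from which initial data it finds the spectrum, how long this takes, and which property of the least squares norm is responsible.

For the Euclidean norm on coefficients we prove convergence to the spectrum for every positive definite matrix and every initial point with distinct positive entries.
The same holds for Euler's method, with a small step size that is uniform on bounded sets of initial data.
For a fixed matrix with simple spectrum and bounded initial data, convergence is exponential after a delay of order $1/\lambda_{\min}+\log^+(1/\mathrm{gap})$, given by the smallest entry and the smallest gap of the initial point. This order is sharp.

The mechanism is total positivity. For almost every spectrum, the results extend to any inner product with a totally nonnegative Gram matrix.
In dimension two this condition is also necessary.
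Least squares fitting at a set of real nodes converges globally, for all weights and almost every spectrum, exactly when no node is positive.
\end{abstract}

\maketitle

\section{Introduction}

Eigenvalues can be computed by differential equations.
The classical examples, the Toda flow \cite{Sy,DNT} and Brockett's double bracket flow \cite{Br}, keep the spectrum fixed and rotate the eigenvectors.
In the Fisher--Rao geometry of positive definite matrices, described by Modin \cite{Mo}, such flows are \emph{vertical}.
Modin also introduced a \emph{horizontal} flow \cite[\S\,3.4.4]{Mo}, which moves a diagonal matrix so that its characteristic polynomial approaches a prescribed one.
He observed convergence in a $3\times 3$ experiment and left convexity and convergence open.
One of the vertical flows in that paper has since been analyzed \cite{JM}, but we know of no convergence result for the horizontal one.

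There are reasons for doubt.
The Weierstrass method, which is Newton's method for the same equations, is not generally convergent for complex polynomials \cite{RSS}.
Least squares fitting of a product of linear factors also occurs in linear convolutional networks. There, Kohn, Merkh, Mont\'ufar, and Trager \cite{KMMT} showed that critical points are governed by the multiple root loci, and observed that gradient descent often ends on these loci.
Even if all false critical points are strict saddles, the general theory \cite{LSJR} leaves out an unspecified null set of initial data and gives no bound on the time.
Finally, the Fisher--Rao metric puts the singular matrices at infinite distance, whereas the functional stays bounded near them, so a trajectory might escape.

In this paper we show that the horizontal flow nevertheless always finds the spectrum, provided that the initial entries are distinct.
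Section~\ref{sec:conv} contains the convergence theorems and their proofs.
Section~\ref{sec:inner} shows that the choice of inner product matters.
We begin with the basic objects.

Let $n\ge2$ and let $W_1$ be a symmetric positive definite $n\times n$ matrix, with eigenvalues $\mu_1\ge\dots\ge\mu_n>0$.
We identify a diagonal matrix with its vector of entries $\lambda$. Its characteristic polynomial is
\[
 p_\lambda(x)=\prod_{i=1}^n(x-\lambda_i)=x^n+\sum_{k=1}^n(-1)^ke_k(\lambda)\,x^{n-k},
\]
where $e=(e_1,\dots,e_n)$ are the elementary symmetric polynomials.
For a polynomial $q$ of degree less than $n$, let $[q]\in\RR^n$ be its coordinates in the basis $(-1)^kx^{n-k}$, $k=1,\dots,n$.
An inner product on such polynomials has the form $\pair{q,\tilde q}=[q]^\top M[\tilde q]$ for a symmetric positive definite \emph{Gram matrix} $M$.
Put
\[
 F(\lambda)=\tfrac12\pair{p_\lambda-p_\mu,\,p_\lambda-p_\mu}.
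\]
This function can be evaluated without knowing $\mu$, since $p_\mu(x)=\det(xI-W_1)$.
The Fisher--Rao metric on positive diagonal matrices is $\frac12\sum \mathrm d\lambda_i^2/\lambda_i^2$.
Up to a factor $2$ in time, the gradient flow of $F$ is therefore
\begin{equation}\label{eq:flow}
 \dot\lambda_i=X_i(\lambda):=-\lambda_i^2\,\partial_iF(\lambda),\qquad
 \partial_iF(\lambda)=\Big\langle p_\mu-p_\lambda,\frac{p_\lambda}{x-\lambda_i}\Big\rangle .
\end{equation}
The flow in \cite{Mo} is the case $M=I$.
We also consider Euler's method
\begin{equation}\label{eq:euler}
 \lambda(t+h)=\lambda(t)+hX(\lambda(t)),\qquad t=0,h,2h,\dots,
\end{equation}
which updates all the approximate eigenvalues at once and uses no division.

Both systems commute with permutations, so we work in the chamber
\[
 \Ch=\{\lambda\in\RR^n\mid \lambda_1\ge\dots\ge\lambda_n\ge0\}.
\]
Its interior $\Ch^\circ$ consists of the points with distinct positive entries.
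As noted in \cite{Mo}, entries that start out equal remain equal. Hence a simple spectrum cannot be reached from outside $\Ch^\circ$.

\begin{problem}\label{prob}
\emph{Is this the only obstruction to convergence? If so, how long is the flow delayed when it starts close to the boundary of $\Ch$, and how do the answers depend on the inner product?}
\end{problem}

\subsection{Contributions}

Recall that a matrix is \emph{totally nonnegative} if all its minors are nonnegative.
Our contributions to Problem~\ref{prob} are
\begin{itemize}
\item for $M=I$ and every $W_1$, convergence of the flow, and of Euler's method with small steps, from every point of $\Ch^\circ$ (Theorem~\ref{thm:main});
\item for $M=I$, a fixed simple spectrum, and bounded initial data, matching upper and lower bounds on the delay (Theorem~\ref{thm:main});
\item the same results for every totally nonnegative $M$ and almost every spectrum (Theorem~\ref{thm:tn});
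\item converse statements for $n=2$ and for inner products defined by sampling (Corollaries~\ref{cor:two} and~\ref{cor:nodes}).
\end{itemize}

The proofs build on several earlier ideas.
\begin{itemize}
\item The rule of signs in \S\ref{sub:signs} is a nonlinear form of the variation diminishing property of totally nonnegative matrices \cite{Pi}. Its proof is modeled on the univalence theorem of Gale and Nikaid\^o \cite{GN}.
\item Perturbing one factor of a real-rooted polynomial is a standard device in the theory initiated by Arnold \cite{Ar}; see Riener and Schabert \cite{RS}. Closest to our use of it is the work of Pompe and Neff \cite{PN}. For $n\le4$, $e(\lambda)\le e(\mu)$, and $e_n(\lambda)=e_n(\mu)$, they split multiple roots while moving the coefficients toward those of $p_\mu$.
\item That the times spent near successive saddles can grow geometrically was shown by Du et al.\ \cite{Du}. In \S\ref{sub:time} we prove that here they grow no faster.
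\end{itemize}

\section{Convergence of the horizontal flow}\label{sec:conv}

We measure how close $\lambda\in\Ch^\circ$ is to the boundary by
\[
 \tau(\lambda)=\frac1{\lambda_n}+\max_{i<n}\,\log^+\frac1{\lambda_i-\lambda_{i+1}},
 \qquad \log^+=\max(\log,0).
\]
The main results are the following.

\begin{theorem}[Global convergence]\label{thm:main}
Let $M=I$, let $W_1$ be any positive definite matrix, and let $R>0$.
There are $h_0,c,C>0$, depending only on $\mu$ and $R$, with the following property.
Let $\lambda(t)$ solve \eqref{eq:flow}, or \eqref{eq:euler} with $0<h\le h_0$, where $\lambda(0)\in\Ch^\circ$ and $\lambda_1(0)\le R$. Put $\tau_0=\tau(\lambda(0))$.
\begin{enumerate}
\item The solution stays in $\Ch^\circ$ and converges to $\mu$, with
\[
 |\lambda(t)-\mu|\le C\,(t-C\tau_0)^{-1/2}\qquad\text{for } t>C\tau_0 .
\]
\item If the eigenvalues of $W_1$ are distinct, then
\begin{align*}
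 |\lambda(t)-\mu|&\le C\exp\big(-c\,(t-C\tau_0)\big) &&\text{for } t>C\tau_0,\\
 |\lambda(t)-\mu|&\ge c &&\text{for } t<c\tau_0-C .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{theorem}[Totally nonnegative inner products]\label{thm:tn}
Let $M$ be totally nonnegative.
For every positive definite $W_1$, the only local minima of $F$ on $(0,\infty)^n$ are the permutations of $\mu$.
For Lebesgue almost every $\mu\in\Ch$, the conclusions of Theorem~\ref{thm:main} hold, with constants that also depend on $M$.
\end{theorem}

\begin{remark}
Convexity is not available, not even on $\Ch^\circ$.
Along the Fisher--Rao geodesic $s\mapsto \exp(-s)\mu$, $s\ge0$, the function $F$ vanishes at $s=0$ and is positive and bounded for $s>0$.
No convex function behaves like this.
\end{remark}

Call $\lambda\in\Ch$ a \emph{false equilibrium} if $X(\lambda)=0$ and $\lambda\ne\mu$. Zero entries are allowed, so escape toward the singular matrices is included.
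We first compare the signs of $\mu-\lambda$ and $e(\mu)-e(\lambda)$.
From this we deduce that each false equilibrium lies on a wall of $\Ch$ that is repelling near that point.
We then show that there are finitely many equilibria, and estimate the time needed to pass them.

\subsection{A rule of signs for spectra}\label{sub:signs}

Let $\lambda\neq\nu$ be points of $\Ch$.
Delete the zero entries of $\nu-\lambda$ and divide the others into maximal runs of equal sign.
The signs of the runs form an alternating sequence $\eps=(\eps_1,\dots,\eps_m)\in\{\pm1\}^m$, which we call the \emph{word} of $\nu-\lambda$.

\begin{definition}
A vector $v\in\RR^n$ \emph{obeys} the word $\eps$ if, for every choice of indices $k_1<\dots<k_m$, there is a $b$ with $\eps_bv_{k_b}>0$.
\end{definition}

Such a vector has at most $m-1$ sign changes. If it has exactly $m-1$, its first nonzero entry has the sign $\eps_1$.

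\begin{proposition}\label{prop:signs}
Let $\lambda\ne\mu$ be points of $\Ch$ with $\mu_n>0$, and let $M$ be invertible and totally nonnegative.
Then $M\big(e(\mu)-e(\lambda)\big)$ obeys the word of $\mu-\lambda$.
\end{proposition}

The proof requires two lemmas. For $\gamma\in\RR^d$ we set $e_0(\gamma)=1$, and $e_j(\gamma)=0$ unless $0\le j\le d$.

\begin{lemma}\label{lem:toeplitz}
Let $d\ge0$, $r\ge1$, $N=d+r$, and $\gamma\in(0,\infty)^d$. Let $K\subset\{1,\dots,N\}$ have $r-1$ elements.
Then there is a nonzero $\eta\in[0,\infty)^r$ such that
\begin{equation}\label{eq:v}
 v_k=\sum_{j=1}^r(-1)^{j-1}\eta_j\,e_{k-j}(\gamma)
\end{equation}
vanishes for $k\in K$ and for $k>N$, and is nonzero with sign $(-1)^{\#\{l\in K\,:\,l<k\}}$ for all other $k\ge1$.
\end{lemma}

\begin{proof}
Consider the $N\times r$ matrix with entries $e_{k-j}(\gamma)$.
By the dual Jacobi--Trudi identity \cite[\S\,I.5]{Ma}, each of its minors is zero or a skew Schur polynomial in $\gamma$, and is therefore nonnegative.
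The maximal minor with rows $k_1<\dots<k_r$ is the Schur polynomial $s_\pi(\gamma)$, where $\pi$ is conjugate to the partition $(k_r-r,\dots,k_1-1)$.
Since $\pi$ has $k_r-r\le d$ parts, this minor is positive.

Let $\eta_j$ be the minor with rows $K$ and with column $j$ omitted (so $\eta_1=1$ if $r=1$).
For $k\le N$, the number $v_k$ is then the determinant formed by row $k$ followed by the rows in $K$.
Sorting the rows gives the stated signs. For $k>N$ all terms of \eqref{eq:v} vanish.
\end{proof}

Next we select entries of $\lambda$ that are free to move toward $\nu$.
The $b$th \emph{pivot} $i_b$ of the pair $(\lambda,\nu)$ is the first index of the $b$th run if $\eps_b=1$, and the last index if $\eps_b=-1$.
Writing $i=i_b$, we have
\begin{equation}\label{eq:room}
\begin{aligned}
 \lambda_{i-1}\ge\nu_{i-1}\ge\nu_i>\lambda_i &\qquad\text{if $\eps_b=1$ and $i>1$},\\
 \lambda_i>\nu_i\ge\nu_{i+1}\ge\lambda_{i+1} &\qquad\text{if $\eps_b=-1$ and $i<n$}.
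\end{aligned}
\end{equation}
The values $a_b=\lambda_{i_b}$ are nonincreasing and have two further properties.
\begin{itemize}
\item[(P1)] If $a_b=a_{b+1}$ then $\eps_b=1$, by \eqref{eq:room}. In particular, no value occurs three times.
\item[(P2)] If $a_b=0$ then $b=m$ and $\eps_m=1$, since $\nu_i-\lambda_i\ge0$ for all $i\ge i_b$.
\end{itemize}
For $r\le m$ and $\eta\in[0,\infty)^r$, define
\begin{equation}\label{eq:q}
 H=\prod_{b=1}^r(x-a_b),\qquad G=\frac{p_\lambda}{H},\qquad
 \phi=\sum_{j=1}^r\eta_jx^{r-j},\qquad q=-\eps_1G\phi .
\end{equation}
Multiplying out, we find
\begin{equation}\label{eq:qv}
 [q]_k=\eps_1v_k,
\end{equation}
where $v$ is given by \eqref{eq:v} and $\gamma$ lists the positive roots of $G$ with multiplicity.

\begin{lemma}\label{lem:move}
Let $\lambda\neq\nu$ be points of $\Ch$ with $\lambda_n>0$, let $\eps$ be the word of $\nu-\lambda$, and let $1\le k_1<\dots<k_m\le n$.
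Then there are points $\lambda'\in\Ch$ arbitrarily close to $\lambda$, obtained by moving the pivot entries toward those of $\nu$, such that
\[
 \eps_b\big(e_{k_b}(\lambda')-e_{k_b}(\lambda)\big)>0,\qquad b=1,\dots,m .
\]
\end{lemma}

\begin{proof}
Take $r=m$ in \eqref{eq:q}, so that $G$ has $n-m$ positive roots.
Apply Lemma~\ref{lem:toeplitz} to each of the $m$ sets $\{k_1,\dots,k_m\}\setminus\{k_b\}$, and let $\eta$ be the sum of the resulting vectors.
By \eqref{eq:qv} we have $\eps_b[q]_{k_b}>0$ for all $b$.

Now consider $p_\lambda+tq=G\,(H-t\eps_1\phi)$ for $t>0$.
The second factor has the sign $-\eps_1$ at $a_b$, since $\phi>0$ on $(0,\infty)$.
Let $\delta>0$ be small. By (P1), the number of roots of $H$ above $a_b+\eps_b\delta$ is $b-1$ if $\eps_b=1$, and $b$ if $\eps_b=-1$.
Hence $H(a_b+\eps_b\delta)$ has the sign $(-1)^{b-1}\eps_b=\eps_1$.
For small $t$, the monic polynomial $H-t\eps_1\phi$ thus has one root in each of the $m$ disjoint open intervals between $a_b$ and $a_b+\eps_b\delta$.
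Replace the pivot entries of $\lambda$ by these roots.
The resulting vector $\lambda'$ lies in $\Ch$ by \eqref{eq:room}, and $e(\lambda')-e(\lambda)=t[q]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signs}]
We first take $M=I$.
Let $\eps$ be the word of $\mu-\lambda$, fix $k_1<\dots<k_m$, and put
\[
 f(\nu)=\max_b\,\eps_b\big(e_{k_b}(\nu)-e_{k_b}(\lambda)\big).
\]
Suppose, contrary to the claim, that $f(\mu)\le0$.

If $\lambda_n>0$, we argue by induction on $m$.
Let $B$ be the compact set of points of $\Ch$ that lie entrywise between $\lambda$ and $\mu$.
Since $f(\mu)\le 0=f(\lambda)$, the minimum of $f$ on $B$ is attained at some $\nu\ne\lambda$, and $f(\nu)\le0$.
The word of $\nu-\lambda$ is a nonempty subsequence of $\eps$.
If it were shorter than $\eps$, the induction hypothesis, applied with the corresponding subsequence of $k_1,\dots,k_m$, would give $f(\nu)>0$.
So the word of $\lambda-\nu$ is $-\eps$.
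Lemma~\ref{lem:move}, applied to the pair $(\nu,\lambda)$, now gives $\nu'\in B$ with $f(\nu')<f(\nu)$, a contradiction.

If $\lambda_n=0$, apply Lemma~\ref{lem:move} to the pair $(\mu,\lambda)$.
It gives $\mu'\in\Ch$ with $\mu'_n>0$ and $f(\mu')<0$, such that $\mu'-\lambda$ has the word $\eps$.
The strict inequality and the word are preserved when the zero entries of $\lambda$ are replaced by a small positive number. This contradicts the previous case.

For general $M$ we use the Loewner--Whitney theorem (see \cite{FZ}): an invertible totally nonnegative matrix is a product of positive diagonal matrices and matrices $I+sE_{k,k'}$ with $s\ge0$ and $k'=k\pm1$.
It suffices to show that if $v$ obeys $\eps$, then so does $y=(I+sE_{k,k'})v$.
Suppose that $\eps_by_{k_b}\le0$ for all $b$.
There is a $b$ with $\eps_bv_{k_b}>0$, and this forces $k_b=k$ and $\eps_bv_{k'}<0$.
The index $k'$ is not among $k_1,\dots,k_m$, for it would be $k_{b\pm1}$, whereas $\eps_{b\pm1}y_{k'}=-\eps_bv_{k'}>0$.
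Replacing $k_b$ by $k'$, we see that $v$ does not obey $\eps$, a contradiction.
\end{proof}

\subsection{False equilibria lie on repelling walls}\label{sub:repel}

Write $L(q)=\pair{p_\mu-p_\lambda,q}$, so that $\partial_iF=L\big(p_\lambda/(x-\lambda_i)\big)$. Then
\begin{equation}\label{eq:diff}
 \partial_iF-\partial_{i+1}F=(\lambda_i-\lambda_{i+1})\,
 L\Big(\frac{p_\lambda}{(x-\lambda_i)(x-\lambda_{i+1})}\Big).
\end{equation}
Consequently $X_i-X_{i+1}=(\lambda_i-\lambda_{i+1})\,\kappa_i$, where the growth rate of the $i$th gap is the polynomial
\begin{equation}\label{eq:kappa}
 \kappa_i(\lambda)=-(\lambda_i+\lambda_{i+1})\,\partial_iF
 -\lambda_{i+1}^2\,L\Big(\frac{p_\lambda}{(x-\lambda_i)(x-\lambda_{i+1})}\Big).
\end{equation}

\begin{proposition}\label{prop:repel}
Let $M$ be totally nonnegative and let $\lambda$ be a false equilibrium. Then at least one of the following holds:
\begin{itemize}
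\item[(a)] $\lambda_i=\lambda_{i+1}>0$ and $\kappa_i(\lambda)>0$ for some $i$;
\item[(b)] $\lambda_n=0$ and $\partial_nF(\lambda)<0$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $L(q)=\ell\cdot[q]$ with $\ell=M(e(\mu)-e(\lambda))$. By Proposition~\ref{prop:signs}, $\ell$ obeys the word $\eps=(\eps_1,\dots,\eps_m)$ of $\mu-\lambda$.
We first construct a polynomial $q$ of the form \eqref{eq:q} with $L(q)>0$.

Let $n_+$ be the number of positive entries of $\lambda$.
Start with $K=\emptyset$, run through $k=1,\dots,n_+$, and add $k$ to the current set $K$ whenever $\eps_1(-1)^{|K|}\ell_k\le0$.
Since $\ell$ obeys $\eps$, the set never acquires $m$ elements. So the final set has $r-1$ elements for some $r\le m$.
Form $H$ and $G$ from the first $r$ pivots of $(\lambda,\mu)$. Let $d$ be the number of positive roots of $G$, and let $N=d+r$.

If $a_r>0$, then $N=n_+$.
If $a_r=0$, then $r=m$ and $N=n_++1\le n$ by (P2), and testing $\ell$ on the indices $K\cup\{N\}$ gives $\eps_m\ell_N>0$.
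In both cases $K\subset\{1,\dots,N\}$, and
\[
 \eps_1(-1)^{\#\{l\in K\,:\,l<k\}}\,\ell_k>0
\]
for each of the $d+1$ indices $k\le N$ outside $K$.
With $\eta$ from Lemma~\ref{lem:toeplitz}, equation \eqref{eq:qv} therefore gives $L(q)>0$.
If $a_r=0$, we also have $\phi(0)=\eta_r>0$, because $v_N=(-1)^{r-1}\eta_re_d(\gamma)$ is nonzero.
Thus $\phi$ is positive at every root of $H$.

By (P1) and (P2), the roots of $H$ are at most double, and the double ones are positive. Expanding $-\eps_1\phi/H$ in partial fractions, we get
\[
 q=\sum_{H(a)=0}\alpha_a\frac{p_\lambda}{x-a}
 +\sum_{H(a)=H'(a)=0}\beta_a\frac{p_\lambda}{(x-a)^2}.
\]
At a double root $a=a_b=a_{b+1}$ we have $\eps_b=1$. So $H/(x-a)^2$ has the sign $(-1)^{b-1}=\eps_1$ at $a$, and $\beta_a<0$.
Likewise, if $a_r=0$, then $H'(0)$ has the sign $(-1)^{r-1}=\eps_1$, and $\alpha_0<0$.

Since $\lambda$ is an equilibrium, $L(p_\lambda/(x-a))=0$ for every root $a>0$.
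Hence $L(q)>0$ leaves two possibilities.
Either $a_r=0$ and $L(p_\lambda/x)<0$, which is (b), or $L(p_\lambda/(x-a)^2)<0$ at a double root $a$, which gives (a) by \eqref{eq:kappa}.
\end{proof}

\subsection{Finiteness of the equilibria}\label{sub:finite}

Proposition~\ref{prop:repel} prevents a trajectory in $\Ch^\circ$ from converging to a false equilibrium.
It does not rule out an endless drift along a continuum of singular equilibria, with a repelling wall that changes from point to point.
The next result does.

\begin{proposition}\label{prop:finite}
If $M=I$, then $X$ has finitely many zeros in $\Ch$ for every $\mu$.
For any $M$, this holds for almost every $\mu$.
\end{proposition}

The first statement rests on a lemma that combines two standard tools: the reversal symmetry of the kernel of a symmetric Toeplitz matrix (cf.\ \cite{HR}), and the recurrence given by a logarithmic derivative.

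\begin{lemma}\label{lem:laurent}
Let $f,g\in\CC[x]$ satisfy $f(0)g(0)\ne0$, and suppose that every root of $g$ is a root of $f$. Let $d=\deg f$.
Then the coefficients of $1,x,\dots,x^d$ in $g(x)g(1/x)f(x)$ do not all vanish.
\end{lemma}

\begin{proof}
Suppose that they do. Put $\Theta(x)=g(x)g(1/x)$ and $f^*(x)=x^df(1/x)$.
Since $\Theta(1/x)=\Theta(x)$, the coefficients of $1,\dots,x^d$ in $\Theta f^*$ vanish as well.
Write $f=uf_1$ and $f^*=uf_2$, where $f_1$ and $f_2$ are coprime, of common degree $s\le d$. Let
\[
 \Psi=\Theta u=\sum_i\psi_ix^i .
\]
The coefficient of $x^d$ in $\Psi\,(f_1B_1+f_2B_2)$ is zero whenever $\deg B_1,\deg B_2\le d$.
On such pairs, the map $(B_1,B_2)\mapsto f_1B_1+f_2B_2$ has a kernel of dimension $d-s+1$. Its image is therefore the space of all polynomials of degree at most $d+s$. Hence
\begin{equation}\label{eq:gap}
 \psi_i=0\qquad\text{for } -s\le i\le d .
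\end{equation}

Every nonzero root of $\Psi$ is a root of $f$ or of $f^*$, and thus of $Q=uf_1f_2$. This polynomial has degree $d+s$, and $Q(0)\ne0$.
It follows that $B=Q\,x\Psi'/\Psi$ is a polynomial of degree at most $d+s$. Moreover $B(0)=i_0Q(0)$, where $i_0=-\deg g$ is the lowest exponent in $\Psi$.
Comparing coefficients in $Q\,x\Psi'=B\Psi$, we find that $(i-i_0)\psi_i$ is a linear combination of $\psi_{i-1},\dots,\psi_{i-d-s}$.
Starting from \eqref{eq:gap}, induction gives $\psi_i=0$ for all $i\ge0$.
But the highest exponent in $\Psi$ is $\deg g+\deg u\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
It suffices to consider equilibria with $n_0$ zero entries and $r\ge1$ distinct positive values $z_1>\dots>z_r$ of prescribed multiplicities $n_1,\dots,n_r$.
Then $p_\lambda=G_zH_z$, where
\[
 G_z=x^{n_0}\prod_{j=1}^r(x-z_j)^{n_j-1},\qquad H_z=\prod_{j=1}^r(x-z_j).
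\]
The polynomials $H_z/(x-z_j)$ span those of degree less than $r$. So the equilibrium equations read
\begin{equation}\label{eq:crit}
 \pair{G_zH_z-p_\mu,\;x^lG_z}=0,\qquad l=0,\dots,r-1 .
\end{equation}

Let $M=I$. Extend the inner product bilinearly to $\CC[x]$ by letting $\pair{A,B}$ be the constant term of $A(x)B(1/x)$.
Then \eqref{eq:crit} defines an algebraic subset of $\CC^r$, which is finite if it is bounded.

Suppose that it is unbounded. Choose a sequence in it along which each $(x-z_j)/(1+|z_j|)$ converges and at least one $|z_j|$ tends to infinity.
The limits are nonzero polynomials, and at least one of them is constant.
The correspondingly normalized $G_z$ and $H_z$ converge to nonzero polynomials $G$ and $H$. Here $\deg H<r$, and every nonzero root of $G$ is a root of $H$.
After division of \eqref{eq:crit} by $\prod_j(1+|z_j|)^{2n_j-1}$, the term with $p_\mu$ tends to zero. Thus
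\[
 \pair{GH,x^lG}=0,\qquad l=0,\dots,r-1 .
\]
Write $G=x^{k'}g$ and $H=x^kf$ with $f(0)g(0)\neq0$. Since $k+\deg f\le r-1$, we may take $l=k,\dots,k+\deg f$. These equations contradict Lemma~\ref{lem:laurent}.

For general $M$, consider the pairs $(z,u)$, where $z_1>\dots>z_r>0$ and $u$ is a real polynomial of degree less than $n$ that is orthogonal to $G_z,\dots,x^{r-1}G_z$.
They form a smooth semialgebraic manifold of dimension $r+(n-r)=n$.
The equilibria in question correspond to the fiber over $p_\mu$ of the map $(z,u)\mapsto G_zH_z+u$.
By Sard's theorem, the fiber over almost every monic polynomial is discrete, and a discrete semialgebraic set is finite.
Since $\mu\mapsto p_\mu$ is a diffeomorphism of $\Ch^\circ$ onto its image, the claim follows.
\end{proof}

\subsection{Passage times}\label{sub:time}

Along the flow, $F$ decreases at the rate
\[
 \Gamma(\lambda)=\sum_{i=1}^n\lambda_i^2\,(\partial_iF)^2 ,
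\]
which vanishes exactly at the equilibria. We need the following estimate near the true spectrum. From now on, $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem:local}
Let $\theta=1/2$ if the entries of $\mu$ are distinct, and $\theta=1/4$ otherwise.
There is $\rho>0$ such that all $\lambda\in\Ch$ with $F(\lambda)\le\rho$ satisfy
\[
 |\lambda-\mu|\le CF(\lambda)^\theta,\qquad \Gamma(\lambda)\ge cF(\lambda)^{2-2\theta}.
\]
\end{lemma}

\begin{proof}
The sublevel sets of $F$ in $\Ch$ are compact, since a bound on $F$ bounds $e_1$. As $\mu$ is the only zero of $F$ in $\Ch$, it suffices to consider $\lambda$ near $\mu$.

Let $b_j$ be the distinct entries of $\mu$, with multiplicities $n_j$.
Write the entries of $\lambda$ near $b_j$ as $b_j+\xi_j+\zeta_{j,i}$, with $\sum_i\zeta_{j,i}=0$.
Give the variables $\xi$ weight $2$ and the variables $\zeta$ weight $1$.
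Since $e_2(\zeta_j)=-\frac12|\zeta_j|^2$, we have
\[
 p_\lambda-p_\mu=-\sum_jn_j\xi_j\frac{p_\mu}{x-b_j}
 -\frac12\sum_{n_j\ge2}|\zeta_j|^2\frac{p_\mu}{(x-b_j)^2}+(\text{terms of weight}\ge3).
\]
The polynomials $p_\mu/(x-b_j)$ and $p_\mu/(x-b_j)^2$ that occur here are linearly independent.
Hence $F$ is the sum of a part $F_4$ of weight $4$ and terms of higher weight, and $F_4$ is bounded above and below by positive multiples of $w^4:=|\xi|^2+|\zeta|^4$.
This gives the first inequality, since there are no variables $\zeta$ when the entries of $\mu$ are distinct.

The vector field $E=2\xi\cdot\partial_\xi+\zeta\cdot\partial_\zeta$ has length at most $2|\lambda-\mu|$, and $EF=4F_4+O(w^5)\ge F$ for small $w$.
Thus $F\le2|\lambda-\mu|\,|\mathrm dF|\le CF^\theta|\mathrm dF|$.
The second inequality follows, because $\mu_n>0$ implies $\Gamma\ge c|\mathrm dF|^2$ near $\mu$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tn}]
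Let $M$ be totally nonnegative; this includes $M=I$.
Suppose that $F$ has a local minimum in $(0,\infty)^n$ that is not a permutation of $\mu$. After sorting, it is a false equilibrium as in Proposition~\ref{prop:repel}(a).
By \eqref{eq:diff} and \eqref{eq:kappa} we then have $(\partial_i-\partial_{i+1})^2F=-2\kappa_i/\lambda_i^2<0$, which is impossible.

By Proposition~\ref{prop:finite}, it remains to prove the conclusions of Theorem~\ref{thm:main} under the assumption that $X$ has finitely many zeros in $\Ch$.
We first treat Euler's method, with constants independent of $h$ and $\lambda(0)$.

\smallskip\noindent\emph{Step 1: a single iteration.}
Let $F_*$ be the maximum of $F$ on $\{\lambda\in\Ch\mid\lambda_1\le R\}$, and let $S$ be the compact set $\{\lambda\in\Ch\mid F\le F_*\}$.
For $\lambda\in S\cap\Ch^\circ$, the next iterate $\lambda^+=\lambda+hX(\lambda)$ satisfies
\begin{equation}\label{eq:step}
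 \lambda_i^+-\lambda_{i+1}^+=(1+h\kappa_i)(\lambda_i-\lambda_{i+1}),\qquad
 \lambda_n^+=(1-h\lambda_n\partial_nF)\,\lambda_n .
\end{equation}
Choose $h_0\le1$ so small that both factors lie in $[\frac12,\frac32]$ on $S$. Then $\lambda^+\in\Ch^\circ$, and
\begin{equation}\label{eq:recip}
 \frac1{\lambda_n^+}-\frac1{\lambda_n}=\frac{h\,\partial_nF}{1-h\lambda_n\partial_nF}.
\end{equation}
Since $|X|^2\le\lambda_1^2\,\Gamma$, Taylor's formula gives, for $h_0$ small enough,
\begin{equation}\label{eq:descent}
 F(\lambda^+)\le F(\lambda)-\tfrac h2\,\Gamma(\lambda).
\end{equation}
So the iterates stay in $S\cap\Ch^\circ$. On this set $\tau$ is bounded below by a positive constant. By \eqref{eq:step} and \eqref{eq:recip}, there is a constant $A$ such that
\begin{equation}\label{eq:lip}
 |\tau(\lambda^+)-\tau(\lambda)|\le Ah .
\end{equation}

\smallskip\noindent\emph{Step 2: leaving a false equilibrium.}
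Take $\rho$ from Lemma~\ref{lem:local}. Let $S'=\{\lambda\in S\mid F\ge\rho\}$, and let $Z$ be the finite set of equilibria in $S'$, all of which are false.
Write $U_\delta$ for the open $\delta$-neighborhood of $Z$.
By Proposition~\ref{prop:repel} we can fix $\delta>0$ such that the balls forming $U_{3\delta}$ are disjoint, and such that on each of them either one fixed $\kappa_i$ is at least $c$, or $\partial_nF\le-c$.
Let $V>0$ bound $|X|$ on $S$, and decrease $h_0$ so that $h_0V\le\delta$.

Suppose that $\lambda(t)$ lies in one of the balls forming $U_{2\delta}$, and consider the iterates for as long as they remain in it.
In the first case, the $i$th gap is multiplied by at least $1+ch$ in each step, and it is bounded above on $S$.
In the second case, the positive number $1/\lambda_n$ decreases by at least $ch/2$ in each step.
In both cases the iterates leave the ball within time $C\tau(\lambda(t))$.
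The first iterate outside it lies in the concentric ball of radius $3\delta$, and hence outside $U_{2\delta}$.

\smallskip\noindent\emph{Step 3: reaching the level $\rho$.}
After an iterate outside $U_{2\delta}$, the iterates stay outside $U_\delta$ for time $\delta/V$.
On the compact set $S'\setminus U_\delta$ we have $\Gamma\ge c$.
Combining this with \eqref{eq:descent} and Step~2, we obtain constants $C_1,\sigma>0$ such that, from any time $t$ and within time $C_1\tau(\lambda(t))$, the value of $F$ either falls below $\rho$ or decreases by $\sigma$.

At most $F_*/\sigma+1$ such rounds are needed to reach $F\le\rho$.
By \eqref{eq:lip}, each round multiplies $\tau$ by at most $1+AC_1$.
Hence $F(\lambda(T))\le\rho$ at some time $T\le C\tau_0$.

\smallskip\noindent\emph{Step 4: the rates.}
From time $T$ on, Lemma~\ref{lem:local} and \eqref{eq:descent} give
\[
 F(\lambda^+)\le F(\lambda)-chF(\lambda)^{2-2\theta}.
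\]
If $\theta=1/2$, then $F(\lambda(t))\le\rho\exp(-c(t-T))$.
If $\theta=1/4$, then $F^{-1/2}$ increases by at least $ch/2$ in each step, so $F(\lambda(t))\le C(t-T)^{-2}$.
Since $|\lambda-\mu|\le CF^\theta$, both upper bounds follow.

If $\mu\in\Ch^\circ$, then $\tau$ is bounded on a small ball around $\mu$. On the other hand, $\tau(\lambda(t))\ge\tau_0-At$ by \eqref{eq:lip}. This gives the lower bound.

\smallskip\noindent\emph{Step 5: the flow.}
The walls of $\Ch$ are invariant under \eqref{eq:flow} and $F$ is nonincreasing. So the solution exists for all $t\ge0$ and stays in $S\cap\Ch^\circ$.
Its value at time $t$ is the limit of the Euler iterates with $h=t/j$ as $j\to\infty$.
The constants above do not depend on $h$, so all the estimates pass to the limit.
\end{proof}

\section{The role of the inner product}\label{sec:inner}

All inner products give $F$ the same global minima, and the same local behavior there, as described by Lemma~\ref{lem:local}.
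The global dynamics can be quite different.

\subsection{Traps}

Even a change of the point at which the polynomials are expanded can create an attracting false equilibrium.

\begin{example}\label{ex:trap}
Let $n=3$ and $\mu=(5,3,1)$, and take the inner product for which $1$, $x-5$, $(x-5)^2$ are orthonormal.
In the variables $y_i=\lambda_i-5$ we have
\[
 F=\tfrac12\big((e_1(y)+6)^2+(e_2(y)-8)^2+e_3(y)^2\big).
\]
At $y=(1,1,1)$ the residuals are $(9,-5,1)$ and $\partial_ie=(1,2,1)$, so $\partial_iF=9-10+1=0$.
The Hessian is
\[
 \begin{pmatrix}6&2&2\\2&6&2\\2&2&6\end{pmatrix},
\]
with eigenvalues $10,4,4$.
Thus $\lambda=(6,6,6)$ is a nondegenerate local minimum with $F=107/2$. It attracts an open set of initial data, and it persists when $\mu$ is perturbed.

Read in the variables $y$, this is a false local minimum for $M=I$ and the real spectrum $(0,-2,-4)$. So the absence of false minima depends on the positivity of the spectrum, and not only on its reality.
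\end{example}

A second way to fail is to collapse to the zero matrix.

\begin{proposition}\label{prop:collapse}
Suppose that $M_{1k}<0$ for some $k$.
Then there is a nonempty open set of $\mu\in\Ch^\circ$ for which all solutions of \eqref{eq:flow} that start in $\Ch$ close enough to $0$ converge to $0$.
\end{proposition}

\begin{proof}
For every $i$ we have $\partial_iF(0)=-\sum_lM_{1l}\,e_l(\mu)$.
Fix a point of $\Ch^\circ$. Let $\mu$ be obtained by multiplying its first $k$ entries by a large number $s$ and dividing the others by $s$.
Then $e_l(\mu)$ is of order $s^{k-|k-l|}$. So $\partial_iF(0)>0$ for large $s$, and this is an open condition on $\mu$.
On a small cube $[0,\delta]^n$ we then have $\dot\lambda_i\le-c\lambda_i^2$ for all $i$, which proves the claim.
\end{proof}

Let us call an inner product \emph{convergent} if, for almost every $\mu\in\Ch$, the flow \eqref{eq:flow} converges to $\mu$ from every point of $\Ch^\circ$.

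\begin{corollary}\label{cor:two}
For $n=2$, an inner product is convergent if and only if $M$ is totally nonnegative.
\end{corollary}

\begin{proof}
A positive definite $2\times2$ matrix is totally nonnegative exactly when $M_{12}\ge0$. Apply Theorem~\ref{thm:tn} and Proposition~\ref{prop:collapse}.
\end{proof}

\subsection{Sampling the determinant}

For banded matrices, values of the characteristic polynomial are cheap to compute, which suggests a functional based on such values \cite[\S\,4.2.3]{Mo}.
Given distinct real nodes $x_1,\dots,x_N$ with $N\ge n$, and weights $w_j>0$, put
\begin{equation}\label{eq:sample}
 \pair{q,\tilde q}=\sum_{j=1}^Nw_j\,q(x_j)\,\tilde q(x_j).
\end{equation}
Approximation theory would suggest placing the nodes among the eigenvalues. If the flow is to converge regardless of the weights, one must do the opposite.

\begin{corollary}\label{cor:nodes}
The inner product \eqref{eq:sample} is convergent for all positive weights if and only if $x_j\le0$ for all $j$.
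\end{corollary}

\begin{proof}
The Gram matrix is $M_{kl}=\sum_jw_j(-x_j)^{2n-k-l}$.
If $x_1<\dots<x_N\le0$, then the Vandermonde matrix with entries $(-x_j)^{n-k}$ is totally nonnegative \cite{Pi}. By the Cauchy--Binet formula so is $M$, and Theorem~\ref{thm:tn} applies.
If some $x_j$ is positive, then $M_{12}<0$ for large $w_j$, because the exponent $2n-3$ is odd. Then Proposition~\ref{prop:collapse} applies.
\end{proof}

With nonpositive nodes, the only data needed are the determinants of the positive definite matrices $W_1+|x_j|I$. These are supplied by the Cholesky decomposition.

\section{Outlook}

\subsection{The exceptional spectra}
The null set in Theorem~\ref{thm:tn} enters only through Proposition~\ref{prop:finite}.
It is empty for $M=I$. We do not know whether it can be removed for every totally nonnegative $M$.

\subsection{All convergent inner products}
For $n\ge3$ there is a gap between the sufficient condition in Theorem~\ref{thm:tn} and the necessary condition in Proposition~\ref{prop:collapse}.
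An exact description would also have to account for traps at multiple roots, as in Example~\ref{ex:trap}.

\subsection{Dependence on the matrix}
Theorem~\ref{thm:main} determines how the delay depends on the initial point, but its constants come from compactness arguments.
Their dependence on $n$ and $\mu$ is open, and we make no claim of numerical efficiency.
It is natural to look, within the totally nonnegative class, for nodes and weights that make the flow as well conditioned as possible.

\end{document}
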